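\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{tikz}
\usepackage{hyperref}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\tikzset{vtx/.style={circle,inner sep=2pt,line width=1pt,draw=black,fill=white}}

\newcommand{\oP}{$\mathcal{P}$\xspace}
\newcommand{\oN}{$\mathcal{N}$\xspace}
\newcommand{\gr}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cp}{\mathbin{\Box}}
\newcommand{\CGG}{\textsc{Closed Geodetic Game}\xspace}
\DeclareMathOperator{\mex}{mex}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{claim}{Claim}[theorem]

\title{The Closed Geodetic Game: Cartesian products are hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

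\begin{document}

\maketitle

\begin{abstract}
Given a set $S$ of vertices of a graph, its \emph{geodetic closure} consists of the vertices that lie on a shortest path between two members of $S$. In \CGG, due to Buckley and Harary (1985), two players take turns adding to $S$ a vertex outside the current closure, and whoever moves last wins.

Dailly, Gahlawat and Myint stated that the first player wins on a Cartesian product exactly when they win on every factor. This rule predicts that the second player wins on every prism $G \cp K_2$. We disprove it with a graph $G$ on five vertices. We then show that deciding the winner on $G \cp K_2$ is PSPACE-complete, even for connected graphs $G$ whose own Sprague-Grundy value is~$0$. With many factors the game is provably intractable: deciding the winner on the hypercube, after a given legal sequence of moves, is EXPSPACE-complete.

The rule does hold for two connected block graphs. Among products of at least two nontrivial connected graphs, these are the only ones in which every closure is the product of the closures of the projections.
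\end{abstract}

\section{Introduction}

\subsection{Geodetic games and their complexity}

All graphs in this paper are finite, simple and connected. For two vertices $a$ and $b$, the \emph{interval} $\I(a,b)$ is the set of vertices on shortest paths from $a$ to $b$. The \emph{geodetic closure} of a set $S$ of vertices is $(S)=\bigcup_{a,b\in S}\I(a,b)$, and its members are said to be \emph{covered}.

Games built on this operator go back to Harary~\cite{harary} and to two papers of Buckley and Harary~\cite{bh-geodetic,bh-closed}. We study the game of~\cite{bh-closed}, called \CGG. The set $S$ is initially empty, the two players alternately add an uncovered vertex to it, and a player who cannot move loses.

Araújo \emph{et al.}~\cite{araujo} solved this game on trees. Dailly, Gahlawat and Myint~\cite{dgm} gave polynomial-time algorithms for block graphs and cacti, and solved multidimensional grids by symmetry. The \emph{closed hull game}, in which the whole convex hull of $S$ is forbidden, is PSPACE-complete~\cite{araujo}. Whether \CGG is PSPACE-hard is listed as an open problem in a recent paper of Costa, Almeida and Sampaio~\cite{costa}.

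\subsection{The product rule and our results}

One of the main questions of~\cite{dgm} is whether the winner on a product of graphs can be found from the factors. For the Cartesian product, the following answer is stated in~\cite[Section~2]{dgm}. We call it the \emph{product rule}.
\begin{quote}
The first player wins on $G_1 \cp \cdots \cp G_k$ if and only if the first player wins on each $G_i$.
\end{quote}
The argument given there follows the game in each factor, and uses the fact that the closure of $S_1\times S_2$ is $(S_1)\times(S_2)$. However, the players add one vertex at a time, so the selected set is usually not a product. Its closure can miss vertices whose projections are all covered. These extra moves are invisible in the factors, and we show that they change the game completely.

\begin{itemize}
\item The ``only if'' direction of the product rule is false. There is a graph $G$ on five vertices such that the second player wins on $G$ and on $K_2$, while the first player wins on $G\cp K_2$ (Proposition~\ref{prop-banner}).
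\item Deciding the winner on $G\cp K_2$, from the empty position, is PSPACE-complete. This holds even if both factors are known to have Sprague-Grundy value~$0$ (Theorem~\ref{thm-prism}). In particular, \CGG is PSPACE-complete.
\item Deciding the winner on the hypercube $Q_n=K_2\cp\cdots\cp K_2$, after a given legal sequence of moves, is EXPSPACE-complete (Theorem~\ref{thm-cube}). Hence no polynomial-space algorithm solves these positions. This needs no complexity assumption.
\item The product rule is true for two block graphs. In every other product of at least two nontrivial graphs, some closure is smaller than the product of the closures of its projections (Theorem~\ref{thm-block}).
\end{itemize}

Both hardness proofs pass through poset games with two levels. Grier~\cite{grier} showed that poset games with three levels are PSPACE-complete, using parity to punish unintended moves. Parity formulas for some two-level games appear in~\cite{fenner}, and Hashimoto~\cite{hashimoto} recently proved that two levels are enough for PSPACE-completeness. We need instances with a very local description and with information on their Sprague-Grundy values, so we give a short self-contained construction. It is based on Schaefer's reduction to \textsc{Geography}~\cite{schaefer}.

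\subsection{Game definitions}

A position of an impartial game has \emph{outcome} \oN if the player to move wins, and outcome \oP otherwise. The positions reachable in one move are its \emph{options}. The \emph{Sprague-Grundy value} $\gr(P)$ of a position $P$ is the least nonnegative integer that is not the value of an option, called the $\mex$ of those values. It is zero exactly for \oP positions. In the \emph{disjoint sum} $P+Q$, each move is made in one of the two components, and $\gr(P+Q)=\gr(P)\oplus\gr(Q)$, where $\oplus$ is the bitwise XOR. See~\cite{siegel} for background. As in~\cite{dgm}, $G$ also stands for the empty position on $G$, and $G,S$ is the position in which $S$ has been selected.

The \emph{Cartesian product} $G\cp H$ has vertex set $V(G)\times V(H)$. Two vertices are adjacent when they are equal in one coordinate and adjacent in the other. Distances add over the coordinates~\cite{imrich}, and therefore
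\begin{equation}\label{eq-interval}
\I\big((a_1,a_2),(b_1,b_2)\big)=\I(a_1,b_1)\times\I(a_2,b_2).
\end{equation}

\begin{notation}
In the \emph{prism} $G\cp K_2$, the two vertices lying over $x\in V(G)$ are written $x^0$ and $x^1$, and the superscript is their \emph{colour}. The vertex $x$ is \emph{dead} if $x^0$ and $x^1$ are both covered.
\end{notation}

By~\eqref{eq-interval}, if $a$ and $b$ are selected with opposite colours, then all of $\I(a,b)$ is dead. If they are selected with the same colour, then this pair covers $\I(a,b)$ in that colour only. Once both colours have been used, every selected vertex is dead.

\subsection{Structure of the paper}

Section~\ref{sec-general} contains the counterexample and the result on block graphs. In Section~\ref{sec-parity}, we encode quantified formulas in an auxiliary game governed by parity. We transfer this game to prisms in Section~\ref{sec-prism}, by means of a symmetry strategy, and to hypercubes in Section~\ref{sec-cube}. Section~\ref{sec-future} lists the questions that remain.

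\section{General results on Cartesian products}
\label{sec-general}

The \emph{banner} is the cycle $r,v,t',w$ together with a leaf $t$ attached to $r$ (see Figure~\ref{fig-banner}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\node[vtx,label=above:$t$] (t) at (0,0) {};
\node[vtx,label=above:$r$] (r) at (1,0) {};
\node[vtx,label=above:$v$] (v) at (2,0.6) {};
\node[vtx,label=below:$w$] (w) at (2,-0.6) {};
\node[vtx,label=above:$t'$] (s) at (3,0) {};
\draw (t)--(r)--(v)--(s)--(w)--(r);
\begin{scope}[xshift=7.5cm]
\draw (-0.7,0) ellipse (1.15 and 0.85);
\node at (-0.95,0) {$K-r$};
\draw (3.7,0) ellipse (1.15 and 0.85);
\node at (3.95,0) {$(K-r)'$};
\node[vtx] (a) at (0,0.3) {};
\node[vtx] (b) at (0,-0.3) {};
\node[vtx,label=above:$r$] (R) at (1,0) {};
\node[vtx,label=above:$v$] (V) at (2,0.6) {};
\node[vtx,label=below:$w$] (W) at (2,-0.6) {};
\node[vtx] (c) at (3,0.3) {};
\node[vtx] (d) at (3,-0.3) {};
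\draw (a)--(R)--(b) (V)--(R)--(W) (V)--(c)--(W)--(d)--(V);
\end{scope}
\end{tikzpicture}
\caption{The banner (left), and its generalization $G(K)$ from Section~\ref{sec-prism} (right).}
\label{fig-banner}
\end{figure}

\begin{proposition}\label{prop-banner}
Let $G$ be the banner. Then $G$ and $K_2$ are \oP, but $G\cp K_2$ is \oN.
\end{proposition}

\begin{proof}
The game on $K_2$ lasts two moves. In $G$, we have $\I(t,t')=V(G)$ and $\I(v,w)=V(G)\setminus\{t\}$. The second player answers either of $t,t'$ with the other one, which ends the game. After any other first move, they can reach $\{r,v\}$ or the symmetric position $\{r,w\}$. From $\{r,v\}$, they answer $w$ with $t$, and either of $t,t'$ with the other one. Hence $G$ is \oP.

On $G\cp K_2$, the first player selects $v^0$. The second player has nine possible moves.
\begin{enumerate}
\item If they select $t^\gamma$ or $t'^\gamma$, then the first player selects the other one of $t,t'$ with colour $1-\gamma$. This ends the game.
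\item If they select $w^1$, then every vertex but $t$ is dead, and the first player ends the game.
\item If they select $r^1$ or $w^0$, then the first player selects the other one. The uncovered vertices are now $t^0$, $t^1$ and $t'^1$. Exactly two moves remain, one over $t$ and one over $t'$.
\item If they select $v^1$ or $r^0$, then the first player selects the other one, after which $v$ and $r$ are dead. A move over $t$ or $t'$ is answered as in the first case. Since $v$ has both colours, a move over $w$ leaves only $t$, and the first player ends the game.
\end{enumerate}
In all cases the first player moves last.
\end{proof}

The third case shows where the product rule breaks down. Both projections of $t'^1$ are covered, and yet it is a legal move. We now determine the products in which this never happens, starting with a standard description of \emph{block graphs}, the graphs whose blocks are all complete.

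\begin{lemma}\label{lem-tripod}
A graph is a block graph if and only if $\I(a,b)\subseteq\I(a,c)\cup\I(c,b)$ for all vertices $a,b,c$.
\end{lemma}

\begin{proof}
In a block graph, an inner vertex $x$ of a shortest path from $a$ to $b$ separates $a$ from $b$. So $x=c$, or $x$ separates $c$ from one of $a,b$. This gives the inclusion.

Conversely, assume the inclusion and fix a vertex $x$. The relation $x\notin\I(a,b)$ between vertices $a,b\neq x$ is transitive, and it holds for adjacent vertices. Thus two nonadjacent neighbours of $x$ are never joined by a path avoiding $x$. No block contains an induced path on three vertices, so every block is complete.
\end{proof}

\begin{theorem}\label{thm-block}
Let $G_1,\ldots,G_k$ be graphs with at least two vertices each, where $k\geq2$. For a set $S$ of vertices of their Cartesian product, let $S_i$ be its projection on $G_i$.
\begin{enumerate}
\item The equality $(S)=(S_1)\times\cdots\times(S_k)$ holds for all $S$ if and only if $k=2$ and both factors are block graphs.
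\item In that case, a position $G_1\cp G_2,S$ with $S\neq\emptyset$ is \oP if and only if both $G_1,S_1$ and $G_2,S_2$ are \oP. Moreover, $G_1\cp G_2$ is \oN if and only if both factors are \oN.
\end{enumerate}
\end{theorem}

\begin{proof}
If $k\geq3$, take an edge $\{0,1\}$ in each of three factors and fix the other coordinates. The closure of $\{100,010,001\}$ misses $111$, so the equality fails. If $k=2$ and, say, $G_1$ is not a block graph, Lemma~\ref{lem-tripod} gives $x\in\I(a,b)\setminus(\I(a,c)\cup\I(c,b))$. For an edge $\{0,1\}$ of $G_2$, the closure of $\{(a,0),(b,0),(c,1)\}$ misses $(x,1)$, and the equality fails again.

Now let $G_1$ and $G_2$ be block graphs. By~\eqref{eq-interval}, $(S)\subseteq(S_1)\times(S_2)$. For the other inclusion, let $x\in\I(a_1,b_1)$ and $y\in\I(c_2,d_2)$ with $a,b,c,d\in S$. By Lemma~\ref{lem-tripod}, we may assume that $y\in\I(a_2,c_2)$. Consider the three pairs $ab$, $ac$ and $bc$. By the same lemma, $x$ lies between the first coordinates of at least two of them, and $y$ lies between the second coordinates of at least two of them. Some pair does both, so $(x,y)\in(S)$.

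For the second item, fix $r\in S_1$. Lemma~\ref{lem-tripod} gives $(U)=\bigcup_{u\in U}\I(r,u)$ for every $U\supseteq S_1$. Since $x\in\I(r,u)$ implies $\I(r,x)\subseteq\I(r,u)$, adding a covered vertex to $S_1$ changes neither the current closure nor any later one. The same holds in $G_2$. By the first item, a move in the product thus amounts to a move in one or both of the factors. This is a selective compound~\cite{smith}. If both components are \oP, then every move makes one of them \oN. Otherwise, a single move makes both of them \oP. This proves the statement for $S\neq\emptyset$. Finally, a first move $(x,y)$ wins exactly when $x$ and $y$ are winning first moves in their factors.
\end{proof}

With the algorithm of~\cite{dgm}, the outcome of the product of two block graphs can therefore be found in polynomial time. Note also that, by~\eqref{eq-interval}, every convex set in a product is a product of convex sets. So the last part of the proof shows that the product rule is true for the closed hull game.

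\section{Parity situations}
\label{sec-parity}

A \emph{covering game} is given by a finite set $T$ of \emph{tokens} and a family of nonempty subsets of $T$, which we simply call the \emph{sets}. We require that one of the sets, denoted by $z$, is $T$ itself. A move removes either one token, or one set together with all its remaining tokens. A set can still be removed after all its tokens are gone. This is a poset game with two levels.

A move is \emph{even} if it removes a set having an even number of remaining tokens. The \emph{even game} is the variant in which only even moves are allowed.

\begin{lemma}\label{lem-parity}
Let $P$ be a position of a covering game, with $t$ tokens and $s$ sets remaining. If $t$ is even, then $\gr(P)=s\bmod2$. If $t$ is odd, then $\gr(P)\geq2$, with equality if and only if the player to move loses the even game from $P$.
\end{lemma}

\begin{proof}
We use induction, noting that $z$ is present whenever $t>0$.

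Let $t$ be even. Every option has value either $(s-1)\bmod2$ or at least $2$. If $s$ is odd, then an option of value $0$ exists: remove $z$, or any set if $t=0$. Hence $\gr(P)=s\bmod2$.

Let $t$ be odd. Removing a token gives the value $s\bmod 2$, and removing $z$ gives $(s-1)\bmod2$. So $\gr(P)\geq2$, with equality exactly when no option has value $2$. Such an option must have an odd number of tokens, which means that it is reached by an even move. The statement follows by induction.
\end{proof}

Let $\Phi=\exists x_1\forall x_2\cdots\exists x_\nu\,\psi$ be a quantified formula with alternating quantifiers, where $\nu$ is odd and $\psi$ is a nonempty conjunction of clauses with one to three literals each. Deciding whether such a formula is true is PSPACE-complete~\cite{stockmeyer}. We define a digraph $D(\Phi)$ with four kinds of vertices: $d_1,\ldots,d_{\nu+1}$; the literals; $e_1,\ldots,e_\nu$; and the clauses. Its arcs are
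\[
d_j\to\ell\to e_j\to d_{j+1}\quad\text{for }1\le j\le\nu,\ \ell\in\{x_j,\neg x_j\},
\qquad
d_{\nu+1}\to C\to\ell\quad\text{for each clause $C$ and }\ell\in C.
\]
Every arc joins vertices of different kinds, and no arc enters $d_1$.

We now build a covering game $\mathcal{C}(\Phi)$. Each vertex $u$ has three tokens $p_u$, $i_u$ and $o_u$, and each arc $uv$ has a token $q_{uv}$. The arc $uv$ is identified with the set
\[
\{p_u,\ o_u,\ q_{uv},\ i_v,\ p_v\}.
\]
We delete the token $p_{d_1}$. We then add any number of further tokens, belonging to no arc, so that the total number of tokens is odd. The sets of the game are the arcs and $z$.

\begin{lemma}\label{lem-formula}
We have $\gr(\mathcal{C}(\Phi))\geq2$, with equality if and only if $\Phi$ is false.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-parity}, it is enough to show that the first player wins the even game exactly when $\Phi$ is true. In that game, the number of tokens stays odd, so $z$ is never available.

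Assume that the arcs removed so far form a walk starting at $d_1$, and let $uv$ be another arc. The token $q_{uv}$ is present. The tokens $i_v$ and $p_v$ are both absent if the walk has reached $v$, and both present otherwise. The token $p_u$ is absent exactly when the walk has reached $u$, and $o_u$ is absent exactly when the walk has left $u$. Hence removing $uv$ is an even move if and only if $u$ has been reached but never left. In other words, the players extend a path from $d_1$, and the first one who returns to an earlier vertex wins.

In the first $3\nu$ moves, the players alternately choose a literal of $x_1,x_2,\ldots,x_\nu$, which we regard as true. As $\nu$ is odd, the second player then chooses a clause, and the first player moves to one of its literals. If this literal is true, then it has been visited, and the first player wins. If it is false, then the second player moves on to a visited vertex $e_j$ and wins.
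\end{proof}

\section{Symmetry strategies and prisms}
\label{sec-prism}

We replace the vertices $t$ and $t'$ of the banner by two copies of a larger graph. A symmetry strategy will keep the first moves in the centre, and the outcome will then depend on a comparison of two Sprague-Grundy values.

\subsection{From rooted graphs to prisms}

Let $K$ be a graph with at least two vertices and a root $r$, and let $N$ be the set of neighbours of $r$. We consider the two positions
\[
A_1=(K,\{r\})\qquad\text{and}\qquad A_2=(K\cp K_2,\{r^0,r^1\}).
\]
For $j\in\{1,2\}$, let $B_j$ be the game obtained from $A_j$ by forbidding all moves in, or over, $N$. We define
\[
\delta_j(K)=\gr(A_j)\oplus\gr(B_j).
\]
The rooted graph $K$ is \emph{admissible} if every interval $\I(a,b)$ that meets $N$ is contained in $\I(r,a)\cup\I(r,b)$.

\begin{lemma}\label{lem-rooted}
The following statements hold.
\begin{enumerate}
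\item If $K$ is obtained from rooted graphs $K^{(1)},\ldots,K^{(h)}$ by identifying their roots, then $\delta_j(K)=\delta_j(K^{(1)})\oplus\cdots\oplus\delta_j(K^{(h)})$. If all these graphs are admissible, then so is $K$.
\item If $K$ is admissible, then forbidding the moves $y^0$ with $y\in N$ does not change the value of $A_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Selecting $a$ covers $\I(r,a)$, and in the prism it does so in both colours. For $a$ and $b$ in different graphs $K^{(i)}$, we have $\I(a,b)=\I(r,a)\cup\I(r,b)$, so such a pair covers nothing more. Thus $A_j$ and $B_j$ are disjoint sums, and the first item follows.

Let $K$ be admissible and $y\in N$. If $y\in\I(a,b)$ for selected $a$ and $b$, then $y\in\I(r,a)\cup\I(r,b)$, so $y$ is dead. Thus $y^0$ and $y^1$ are always legal at the same times. Furthermore, $\I(y,b)\subseteq\{y\}\cup\I(r,b)$ for every $b$. So selecting $y$, in either colour, makes $y$ dead and has no other effect, now or later. The two moves are interchangeable, which proves the second item.
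\end{proof}

The graph $G(K)$ is built as follows (see Figure~\ref{fig-banner}). Take $K$ and a disjoint copy of $K-r$, in which the copy of $x$ is denoted by $x'$. Add two nonadjacent vertices $v$ and $w$, each adjacent to $r$ and to all of $N'$. We call $Z=\{r,v,w\}$ the \emph{centre}. For $X\subseteq V(K)$, we write $X'$ for the copy of $X\setminus\{r\}$.

Intervals between vertices of $K$ are the same in $K$ and in $G(K)$. For $x,y\in V(K)\setminus\{r\}$ and $c\in Z$, the construction gives
\begin{equation}\label{eq-gk}
\begin{gathered}
\I(x',y')\setminus Z=\I(x,y)',\qquad
\I(x,y')=\I(r,x)\cup Z\cup\I(r,y)',\qquad
\I(v,w)=Z\cup N',\\
\I(c,x)\setminus Z=\I(r,x)\setminus\{r\},\qquad
\I(c,x')\setminus Z=\I(r,x)'.
\end{gathered}
\end{equation}

\begin{proposition}\label{prop-transfer}
Let $K$ be an admissible rooted graph. Then $G(K)\cp K_2$ is \oN if and only if $\delta_2(K)\neq0$. Furthermore, if $\delta_1(K)\neq0$, then $G(K)$ is \oP.
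\end{proposition}

\begin{proof}
A position on $G(K)$ or on its prism is \emph{central} if all selected vertices are in, or over, $Z$. We first analyze these positions.

\begin{claim}\label{clm-mirror}
In a central position where at most one of $v,w$ has been selected, every move outside the centre is losing.
\end{claim}

\begin{proof}
We treat the prism; for $G(K)$, ignore the colours. Let $\sigma$ exchange $x^\gamma$ and $x'^{1-\gamma}$, for all $x\in V(K)\setminus\{r\}$ and both colours $\gamma$. The opponent answers the move, and every later move, with its image under $\sigma$.

After an answer, all of $\I(x,x')$ is dead for every pair $x,x'$ played so far. This interval contains $Z$, so no further move is made in the centre. It also contains $\I(c,x)$ and $\I(c,x')$ for all $c\in Z$. Since $v$ and $w$ are not both selected, the selected central vertices therefore add nothing to the closure. By~\eqref{eq-gk}, the set of covered vertices outside the centre is invariant under $\sigma$ after each answer. This is also true before the first move, when the set is empty.

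It remains to check that each answer is legal. Let $x^\gamma$ be a legal move. By invariance, $x'^{1-\gamma}$ was uncovered before it. If the move covers it, then $x'\in\I(x,b)$ for some previously selected $b$. By~\eqref{eq-gk}, we have $b=y'$ with $x\in\I(r,y)$. But then $x\in\I(y,y')$ was already dead, a contradiction. A move over $x'$ is handled in the same way. So the opponent always has an answer, and wins.
\end{proof}

\begin{claim}\label{clm-sum}
A central position on $G(K)$ containing $v$ and $w$ has value $\delta_1(K)$. A central position on the prism containing $v$ and $w$ with opposite colours has value $\delta_2(K)$. The position $\{v^0,w^0,r^1\}$ has value $0$.
\end{claim}

\begin{proof}
In each case no central move remains, and in the prism both colours have been used in the centre. By~\eqref{eq-gk}, the selected central vertices act on each side as the root does in $A_j$, and pairs of later moves on different sides cover nothing more. So the position is the disjoint sum of its two sides, and the side of $K$ is $A_j$.

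In the first two cases, no move remains in or over $N'$, so the other side is $B_j$. In the last case, $N'$ is covered in colour $0$ only. By Lemma~\ref{lem-rooted}, the other side then has value $\gr(A_2)$, and the sum has value $0$.
\end{proof}

Assume that $\delta_2(K)\neq0$. The first player selects $v^0$. By Claim~\ref{clm-mirror}, we only need to consider the five central answers. The answer $w^1$ leaves the value $\delta_2(K)$, so it loses. After $r^1$ or $w^0$, the first player moves to $\{v^0,w^0,r^1\}$, which has value $0$. After $v^1$ or $r^0$, the first player moves to $\{v^0,v^1,r^0\}$. From there, a move over $w$ leaves the value $\delta_2(K)$, and every other legal move is outside the centre. Hence this position is \oP, and the prism is \oN.

Assume that $\delta_2(K)=0$. A first move outside the centre loses. A move over $v$ or $w$ is answered over the other one with the opposite colour, which leaves the value $0$. A first move $r^\gamma$ is answered by $r^{1-\gamma}$, after which the same two arguments apply. Hence the prism is \oP.

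Finally, assume that $\delta_1(K)\neq0$. On $G(K)$, the second player answers a central first move by reaching $\{r,v\}$ or, symmetrically, $\{r,w\}$. The remaining central move leaves the value $\delta_1(K)$, and all other moves lose by Claim~\ref{clm-mirror}. First moves outside the centre lose as well, so $G(K)$ is \oP.
\end{proof}

\subsection{PSPACE-completeness}

To make the prism hard while its factor has a known value, we use a rooted graph on which $\delta_1$ and $\delta_2$ differ.

\begin{lemma}\label{lem-pentagon}
Let $L$ consist of a cycle $y,y_1,y_2,y_3,y_4$ and a root $r$ adjacent to $y$ only. Then $L$ is admissible, $\delta_1(L)=3$ and $\delta_2(L)=1$.
\end{lemma}

\begin{proof}
An interval containing $y$ either has $r$ or $y$ as an endpoint, or is $\I(y_1,y_4)=\{y_1,y,y_4\}$. So $L$ is admissible. Every move covers $y$, so the options of $A_j$ are those of $B_j$, together with $B_j$ itself, which is reached by selecting $y$. By symmetry, it is enough to evaluate the moves $y_1$ and $y_2$.

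On $L$, after $y_2$, each of $y_3$ and $y_4$ ends the game, so the value is $1$. After $y_1$, the move $y_3$ ends the game, while $y_2$ and $y_4$ each leave exactly one move. So the value is $2$. Thus $\gr(B_1)=\mex\{1,2\}=0$ and $\gr(A_1)=\mex\{0,1,2\}=3$.

On the prism, after $y_2^\gamma$, at most two moves remain. The move $y_4^{1-\gamma}$ ends the game, and $y_4^\gamma$ leaves only $y_3^{1-\gamma}$. So the value is $2$. After $y_1^\gamma$, at most three moves remain. The move $y_3^{1-\gamma}$ ends the game, $y_3^\gamma$ leaves only $y_2^{1-\gamma}$, and $y_2^\gamma$ leaves the value $2$ as before. So the value is $3$. Thus $\gr(B_2)=\mex\{2,3\}=0$ and $\gr(A_2)=\mex\{0,2,3\}=1$.
\end{proof}

\begin{theorem}\label{thm-prism}
Given a graph $G$, deciding whether $G\cp K_2$ is \oN for \CGG is PSPACE-complete. The problem remains PSPACE-hard under the promise that $\gr(G)=0$.
\end{theorem}

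\begin{proof}
The game lasts at most $2|V(G)|$ moves, so the problem is in PSPACE. For hardness, let $\Phi$ be a formula as in Section~\ref{sec-parity}. Let $g=\gr(\mathcal{C}(\Phi))$, and let $s$ be the number of sets of $\mathcal{C}(\Phi)$.

We first represent $\mathcal{C}(\Phi)$ by a rooted graph $M$. The root $r$ and the tokens form a clique, and each set is a further vertex adjacent exactly to its tokens. For a set $a$, the interval $\I(r,a)$ consists of $r$, $a$ and the tokens of $a$. Every inner vertex of a shortest path in $M$ is a token of one of its endpoints, so $\I(a,b)\subseteq\I(r,a)\cup\I(r,b)$ for all $a,b$. Hence $M$ is admissible, and both $A_1$ and $A_2$ are the game $\mathcal{C}(\Phi)$, the colour of a move being irrelevant. The games $B_1$ and $B_2$ last exactly $s$ moves. Therefore
\[
\delta_1(M)=\delta_2(M)=g\oplus(s\bmod2).
\]

A path with $h$ edges, rooted at an end, is also admissible. Its games $A_j$ and $B_j$ are Nim heaps of sizes $h$ and $h-1$. So $\delta_1=\delta_2=1$ for $h=1$, and $\delta_1=\delta_2=3$ for $h=2$.

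Let $K$ be obtained by identifying the roots of $M$, of $L$, of a path with two edges and, if $s$ is odd, of a path with one edge. By Lemmas~\ref{lem-rooted} and~\ref{lem-pentagon}, $K$ is admissible and
\[
\delta_1(K)=g\oplus3\oplus3=g,\qquad \delta_2(K)=g\oplus1\oplus3=g\oplus2.
\]
The connected graph $G=G(K)$ can be built in polynomial time. By Lemma~\ref{lem-formula}, we have $g\geq2$, so Proposition~\ref{prop-transfer} gives $\gr(G)=0$. By the same two results, $G\cp K_2$ is \oN if and only if $g\neq2$, that is, if and only if $\Phi$ is true.
\end{proof}

\section{Positions on hypercubes}
\label{sec-cube}

The vertices of $Q_n$ are the words of $\{0,1\}^n$. A word $y$ lies in $\I(a,b)$ if and only if it agrees with $a$ and $b$ wherever these two agree. We write $y\leq x$ for the coordinatewise order, so that $\I(0,x)=\{y:y\leq x\}$.

From the empty position, the second player wins at once by selecting the opposite vertex. We will see that polynomially many other moves can leave a game of exponential size. We first show how to prescribe the set of uncovered vertices, and then encode a covering game in this set.

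\subsection{Prescribing the uncovered vertices}

We use a standard construction of a $3$-independent family in the sense of Kleitman and Spencer~\cite{kleitman}. Let $m\geq2$. The \emph{codeword} $E(x)$ of $x\in\mathbb{F}_2^m$ has one coordinate $\langle x,\lambda\rangle+\varepsilon$ for each $\varepsilon\in\mathbb{F}_2$ and each $\lambda\in\mathbb{F}_2^m$ with at most two nonzero entries. Its length is $O(m^2)$. The bits of $x$ are among the coordinates, and every coordinate depends on at most two of them. So the set of codewords is defined by a CNF formula of polynomial size.

\begin{lemma}\label{lem-code}
For any three distinct codewords, each of the eight triples of bits appears at some coordinate. Consequently:
\begin{enumerate}
\item distinct codewords are incomparable, and any two codewords have a common zero;
\item if $a\neq c$ are codewords, $b$ is a codeword or a constant word, and $c\in\I(a,b)$, then $b=c$.
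\end{enumerate}
\end{lemma}

\begin{proof}
If $x,y,y'$ are distinct, then $x+y$ and $x+y'$ are linearly independent, and they remain so when restricted to two suitable positions. As $\lambda$ ranges over the vectors supported on these positions, the pair $(\langle x+y,\lambda\rangle,\langle x+y',\lambda\rangle)$ takes all four values. The choice of $\varepsilon$ then gives all eight triples.

There are at least four codewords, so two distinct ones show all four pairs of bits, which gives the first item. In the second item, $b$ agrees with $c$ wherever $a\neq c$. Since $c$ takes both values on these coordinates, $b$ is not constant. Nor is it $a$ or a third codeword, since then some coordinate would have $a=b\neq c$.
\end{proof}

For $H\subseteq\{0,1\}^k$, the \emph{game on $H$} is \CGG on $Q_k$, played from the empty position, with only the vertices of $H$ allowed as moves.

\begin{proposition}\label{prop-carve}
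Let $\varphi$ be a CNF formula with set of solutions $H\subseteq\{0,1\}^k$, where $k\geq1$. In polynomial time, one can compute an integer $n$ and a legal sequence of moves on $Q_n$ after which the position is isomorphic to the game on $H$. The isomorphism is a polynomial-time map $x\mapsto\hat x$.
\end{proposition}

\begin{proof}
A vertex of $Q_n$ will consist of \emph{data}, made of $k$ groups of $g$ coordinates, followed by $F$ further coordinates. We view the latter as a subset of $\{1,\ldots,F\}$, whose elements are the \emph{tags} of the vertex. The vertex $\hat x$ has no tag, and its $j$-th group consists of $g$ copies of $x_j$. Clearly, $\hat y\in\I(\hat x,\hat x')$ if and only if $y\in\I(x,x')$.

The data words that do not come from $H$ form a union of subcubes $R_1,\ldots,R_p$. For any two consecutive coordinates of a group, we take the subcube where they read $01$ and the one where they read $10$. For each non-tautological clause, we take the subcube where the first coordinates of the groups falsify it. Thus $p\leq2kg+|\varphi|$, and each $R_i$ fixes at most two coordinates in each group.

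Set $F=2p+2$, and let $g$ be seven times the length of a codeword. Since $p+F=O(km^2+|\varphi|)$, we can choose $m=O(\log(k+|\varphi|))$ with $2^m\geq p+F$. Let $w_1,\ldots,w_{p+F}\in\{0,1\}^g$ be distinct codewords, each repeated seven times. We define $p+F$ pairs of vertices.
\begin{itemize}
\item Let $i\leq p$. Each group of $a_i$ is $w_i$ and each group of $b_i$ is its complement, except that in both vertices the coordinates fixed by $R_i$ are overwritten with their fixed values. The only tag of $a_i$ is $2i-1$, and the only tag of $b_i$ is $2i$.

Then $\I(a_i,b_i)$ consists of the vertices with data in $R_i$ and with all tags in $\{2i-1,2i\}$.
\item Let $i=p+j$ with $1\leq j\leq F$. Each group of $a_i$ is $w_i$ and each group of $b_i$ is its complement. The tags of $a_i$ are $j$ and $F$. The tags of $b_i$ are $j$ and all integers strictly between $j$ and $F$.

Then $\I(a_i,b_i)$ consists of the vertices whose smallest tag is $j$.
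\end{itemize}
Three pairs overwrite at most six coordinates of a group. By Lemma~\ref{lem-code} and the sevenfold repetition, we obtain the following property.
\begin{itemize}
\item[$(*)$] For up to three vertices from different pairs, every pattern of bits appears in every group, at a coordinate that none of these pairs overwrites.
\end{itemize}

\begin{claim}
The sequence $a_1,b_1,a_2,b_2,\ldots,a_{p+F},b_{p+F}$ is legal.
\end{claim}

\begin{proof}
Let $s$ belong to the $i$-th pair, and let $t,t'$ come earlier. We show that $s\notin\I(t,t')$.

Suppose that $t$ and $t'$, possibly equal, belong to the $h$-th pair with $h<i$. Then $\I(t,t')\subseteq\I(a_h,b_h)$. If $i\leq p$, then the tag of $s$ is not in $\{2h-1,2h\}$. If $h\leq p<i$, then $s$ has the tag $F-1$ or $F$, and both exceed $2h$. If $p<h$, then the smallest tag of $s$ is not $h-p$. So $s\notin\I(a_h,b_h)$.

If $s,t,t'$ belong to three different pairs, then $(*)$ gives a coordinate with $t=t'\neq s$. In the remaining case, $s=b_i$ and, say, $t=a_i$. By $(*)$, the vertices $a_i$ and $t'$ agree at a data coordinate that the $i$-th pair does not overwrite, and $b_i$ differs from them there.
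\end{proof}

Together, the intervals $\I(a_i,b_i)$ cover exactly the vertices outside $\{\hat x:x\in H\}$. By $(*)$, two selected vertices from different pairs share both a $0$ and a $1$ in the first group, so their interval contains no $\hat x$. Hence the legal moves after the sequence are exactly the vertices $\hat x$ with $x\in H$.

Finally, let $s$ be a vertex of the sequence and let $x\neq y$. The words $\hat x$ and $\hat y$ differ on a whole group. By $(*)$, $s$ agrees with $\hat x$ at some coordinate of this group, so $\hat y\notin\I(s,\hat x)$. Thus the vertices of the sequence play no further role, and the rest of the game is the game on $H$.
\end{proof}

\subsection{EXPSPACE-completeness}

\begin{theorem}\label{thm-cube}
Given $n$ in unary and a legal sequence of moves of \CGG on $Q_n$, deciding whether the resulting position is \oN is EXPSPACE-complete under polynomial-time reductions.
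\end{theorem}

\begin{proof}
The game lasts at most $2^n$ moves, so a depth-first search solves it in exponential space.

For hardness, fix a language in EXPSPACE. It is accepted by an alternating Turing machine in exponential time~\cite{chandra}. Given an input, we apply the Cook--Levin construction, quantifying first over the choices of the machine and then, existentially, over its tableau. After adding dummy variables, this yields a formula $\Phi$ as in Section~\ref{sec-parity}, which is true exactly when the input is accepted. The formula has exponential size, but, as usual for succinct problems~\cite{py}, its numbers of variables and clauses and its $j$-th clause are computable in polynomial time.

We can therefore name the vertices and arcs of $D(\Phi)$ by words of a polynomial length $m$, the name of an arc listing its two ends, so that arcs are recognizable in polynomial time. We will encode the sum of $\mathcal{C}(\Phi)$ and a Nim heap of size $2$ as a game on a set $H$.

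The tokens of $\mathcal{C}(\Phi)$ fall into seven \emph{types}: the tokens $o_u$, the tokens $i_u$, the tokens $q_{uv}$, and four types of tokens $p_u$, according to the kind of $u$. The five tokens of an arc have distinct types. A token is determined by its type and a name. We add further tokens so that all $7\cdot2^m$ combinations occur. For now we keep $p_{d_1}$; once it is deleted, the number of tokens is odd, as required.

Our words consist of seven \emph{fields}, one per type and each as long as a codeword, followed by a \emph{certificate} and by two \emph{heap coordinates}. The set $H$ contains the following words, in which all coordinates not mentioned are zero.
\begin{enumerate}
\item The word $0$.
\item For each token, the word with the codeword of its name in the field of its type.
\item For each arc, the word with the codewords of its five tokens in their fields, and with the following certificate. Fix a polynomial-size circuit that reads the seven fields and accepts exactly the contents that describe an arc in this way. The certificate lists the values of all its gates. In particular, the output bit is $1$.
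\item For the set $z$, the word with ones throughout the seven fields.
\item Two words $h_1$ and $h_2$, with heap coordinates $10$ and $11$.
\end{enumerate}
We identify tokens and sets with their words. The tokens of one type are the solutions of a CNF formula of polynomial size. So are the arcs, using the clauses that define the gates, and so is each of $0,z,h_1,h_2$. Since $H$ is the union of these twelve sets, distributivity gives a CNF formula for $H$ that can be computed in polynomial time.

\begin{claim}\label{clm-order}
For distinct nonzero $x,y\in H$, we have $y\leq x$ if and only if $y$ is a token of the set $x$, or $y=h_1$ and $x=h_2$.
\end{claim}

\begin{proof}
Distinct codewords are incomparable. So the words strictly above a token are $z$ and the arcs containing it. A word above an arc has output bit $1$, so it is an arc, and it has the same token $q_{uv}$, so it is the same arc. No word is strictly above $z$ or $h_2$, and only $h_2$ is strictly above $h_1$.
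\end{proof}

\begin{claim}\label{clm-between}
If $x,x',y\in H$ and $y\in\I(x,x')$, then $y\leq x$ or $y\leq x'$.
\end{claim}

\begin{proof}
This is clear for $y=0$. If $y\in\{h_1,h_2\}$, then one of $x,x'$ has a $1$ at the last nonzero coordinate of $y$, and this word is above $y$. If $y=z$, then one of $x,x'$ is $z$, as otherwise they would have a common zero in the first field.

Let $y$ be a token with codeword $c$. We may assume that neither $x$ nor $x'$ is $z$. One of them, say $x$, has a codeword in the field of $y$. If it is $c$, then $y\leq x$. Otherwise, $x'$ has $c$ in this field by Lemma~\ref{lem-code}, and $y\leq x'$.

Let $y$ be an arc. One of $x,x'$, say $x$, has output bit $1$ and is thus an arc. If $x\neq y$, then they have different codewords in the field of the tokens $q_{uv}$. They also have different tails or different heads, so they have different codewords in a second field. By Lemma~\ref{lem-code}, $x'$ has the codewords of $y$ in both fields. A word of $H$ with two codewords is an arc, and the token $q_{uv}$ determines it. Hence $x'=y$.
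\end{proof}

Apply Proposition~\ref{prop-carve} to $H$, and extend the sequence by the two legal moves corresponding to $0$ and $p_{d_1}$. As $0$ is selected, any move $x$ covers all words $y\leq x$. By Claim~\ref{clm-between}, no other word of $H$ is ever covered. By Claim~\ref{clm-order}, the position is the disjoint sum of $\mathcal{C}(\Phi)$ and the Nim heap formed by $h_1$ and $h_2$. Its value is $\gr(\mathcal{C}(\Phi))\oplus2$. By Lemma~\ref{lem-formula}, this is nonzero if and only if $\Phi$ is true.
\end{proof}

By the space hierarchy theorem, PSPACE is strictly contained in EXPSPACE. So no rule computable in polynomial space, from the factors and the list of moves, can give the winner of all reachable positions on Cartesian products.

\section{Future research}
\label{sec-future}

We have shown that the factors of a Cartesian product can be solved while the product itself is hard. Several questions remain.

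Our counterexamples refute one direction of the product rule. The argument of~\cite{dgm} for the other direction also assumes that the selected set is a product, and we do not know whether that direction is true. Is the product of two connected \oN graphs always \oN?

Theorem~\ref{thm-cube} concerns positions in the middle of a game. From the empty position, with the factors given as a list, the problem is in EXPSPACE, and Theorem~\ref{thm-prism} only shows that it is PSPACE-hard. To close this gap, one could look for a factor that forces the players to make an opening like that of Proposition~\ref{prop-carve}.

Finally, Theorem~\ref{thm-block} marks the limit of the factor-by-factor argument, but perhaps not of tractability. The first cases beyond it are the product of three trees and the prism over a cactus. The banner is a cactus, so the product rule already fails in the second case. We do not know the complexity of either.

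\end{document}
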